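# Minimax price of feature learning for two-layer linear neural networks with shared inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer linear network can achieve the Bayes rate in multi-output regression when its first layer is matched to the covariance of the true signals. We determine when this rate survives if the first layer must be learned from $n$ inputs shared by $m$ outputs, for Gaussian inputs and noise. We describe an architecture by an arbitrary known cone of weight vectors allowed for a hidden unit. Its complexity $h$ is the squared Gaussian width of one unit after $O(r)$ other units are projected out, where $r\lesssim\min\{n,m\}$ is the effective number of features. For every architecture and input covariance, any estimator exceeds the Bayes rate in the worst case by a factor of order at least $e^{crh/n^2}+(h/m)e^{ch/n}$. The first term persists however many outputs are observed. Conversely, a new criterion loses only a factor of order $1+h/m$ once $n\gtrsim r+h$. Thus, for $r\asymp\min\{n,m\}$, the Bayes rate is attainable exactly when both $n$ and $m$ exceed $h$, up to constant factors in these quantities and in the number of units projected out.

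## 1 Introduction

Multi-output linear regression is one of the simplest problems in which feature learning can be compared with a fixed kernel. If the covariance $\Sigma_\beta$ of the regression vectors is known, a first layer $W$ with $W^\top W\propto\Sigma_\beta$ turns ridge regression into the Bayes estimator. Suzuki and Suzuki (2024) described the resulting rate and gave examples in which it tends to zero while ordinary ridge regression fails. To learn such a layer, they proposed a criterion $R(W)$ that adds a degrees-of-freedom penalty to the ridge objective.

Their Theorem 1 bounds the predictive risk through $R(W)$ for all $W$ with a small criterion value. When the dimension $d$ exceeds $n$, this cannot hold simultaneously over such $W$. Indeed, take $v\neq0$ in the kernel of the design matrix. Replacing $W$ by $W+uv^\top$ changes neither $R(W)$ nor the fitted second layer $\hat\beta_i$, but it moves the predictor by $v\,u^\top\hat\beta_i$, which can be arbitrarily large.

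This leaves open what another criterion could achieve. It also leaves open the role of structural assumptions, such as the assumption in their examples that the input and signal covariances have common eigenvectors. We therefore study the following question:

*For which first-layer architectures, and with how many inputs and outputs, can learned features attain the Bayes rate?*

### 1.1 CONTRIBUTIONS

We work with Gaussian data and let each hidden unit choose its weights from a known cone $T$. The width is unrestricted. Our results use a complexity $h_r$ of a single unit, defined in Section 2.

- We prove a minimax lower bound for every $T$ and every input covariance, for effective rank of order at most $\min\{n,m\}$. One term measures the shortage of outputs. The other measures the shortage of inputs and does not depend on $m$.
- We give a criterion that bounds the risk uniformly over all networks of the architecture whose second layer has operator norm at most one. It needs $n\gtrsim r+h_{2r}$ inputs, so the number of features and the complexity of one feature add rather than multiply. In this range it matches the lower bound, up to constants and a constant factor in the index of $h$.
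- In the commuting setting of Suzuki and Suzuki, with known eigenvectors, distinct input eigenvalues and $r\asymp\min\{n,m\}$, we show that the optimal factor over the Bayes rate is of order $(1+\frac{\log d}{m})\,d^{\Theta(1/n)}$. A semidefinite program attains it.

### 1.2 RELATED WORK

**Known signal covariance.** Wu and Xu (2020) and Ayme and Loureiro (2025) study optimal ridge-type rules when the second moment of the signal is given. Such oracles provide our benchmark.

**Regression with a common design.** Bunea et al. (2011, 2012) obtained rates for low-rank and row-sparse coefficient matrices. Lounici et al. (2011) found a factor of the form $1+(\log d)/m$ in jointly sparse multi-task regression, under restricted eigenvalue conditions. That diverse outputs reduce the sample size needed for support recovery is known from Obozinski et al. (2011), Davies and Eldar (2012) and Jin and Rao (2013). Verzelen (2012) proved exponential growth of the risk in ultra-high dimension for one output. These are the closest results to ours, and each concerns sparsity or rank. We treat every cone of units, bound the out-of-sample risk without minimum signal strength or incoherence conditions, and obtain an exponential barrier that is uniform in $m$.

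**Representation learning with separate designs.** When each task has its own inputs, new tasks also supply new measurement directions. See Du et al. (2021) and the recent sharp subspace estimation rates of Cai et al. (2026) and Yang and Wu (2026). With shared inputs, all outputs are observed along the same $n$ directions.

**Techniques.** Our hard instance superposes signals at geometrically decreasing scales, an idea used for compressed sensing by Do Ba et al. (2010). We bound its information by a standard argument from the dimension theory of self-similar measures (cf. Feng and Hu, 2009). The upper bound uses determinantal column selection (Dereziński et al., 2020). Our criterion is related to the Procrustes formulation of reduced-rank regression in Chen and Huang (2012).

## 2 PROBLEM SETTINGS AND NOTATIONS

**Multivariate linear regression.** We observe $X\in\mathbb R^{n\times d}$ and $Y=XB+E\in\mathbb R^{n\times m}$. The columns of $B$ are the true signals, and $\Sigma_\beta=BB^\top/m$.

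**Assumption 1.** *The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma_x)$ with $\Sigma_x\succ0$. The entries of $E$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of $X$.*

This assumption is in force throughout. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\Sigma_\beta^{1/2}\Sigma_x\Sigma_\beta^{1/2}$. The predictive risk and the Bayes rate are
$$L(\hat B,B)=\frac1m\big\|\Sigma_x^{1/2}(\hat B-B)\big\|_F^2,\qquad U(B)=\sum_{i=1}^d\min\Big\{\frac{\sigma^2}{n},\mu_i\Big\}.$$
Here $U(B)$ is the quantity $U_{\rm NN}$ of Suzuki and Suzuki (2024) with $\sigma'=\sigma$. We call $nU(B)/\sigma^2$ the effective rank. Their Assumption 3 holds whenever the effective rank is at most $n$.

**Two-layer linear neural network.** An *architecture* is a nonempty set $T\subseteq\mathbb R^d$, $T\ne\{0\}$, that is closed under multiplication by real scalars. A matrix $W$ with any finite number of rows is *admissible* if every row lies in $T$. With second layer $A$, the network has coefficient matrix $W^\top A$.

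For $K\ge1$, let $\mathcal B_K(r)$ be the set of $B$ such that $U(B)\le r\sigma^2/n$ and
$$K^{-2}W_0^\top W_0\preceq BB^\top\preceq W_0^\top W_0\quad\text{for some admissible }W_0. \tag{2.1}$$
For $K=1$, condition (2.1) says that the architecture contains a Bayes-optimal first layer. Larger $K$ allows a bounded mismatch.

Let $\mathcal M(r)\in[0,\infty]$ be the infimum of those $\varepsilon$ for which some estimator satisfies $\Pr(L(\hat B,B)>\varepsilon)\le1/10$ for all $B\in\mathcal B_1(r)$. The estimator may be randomized, need not be a network, and may know $T,\Sigma_x,\sigma$ and $r$. The *price of feature learning* is
$$\mathcal P(r)=\frac{\mathcal M(4r)}{4r\sigma^2/n}.$$

**Complexity of one unit.** The Gaussian width of a set $S$ is $\omega(S)=\mathbb E\sup_{u\in S}\langle g,u\rangle$, where $g\sim\mathcal N(0,I_d)$ and $\omega(\emptyset)=0$. Put $\tilde T=\Sigma_x^{1/2}T$ and define
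$$S(V)=\Big\{\frac{P_V^\perp w}{\|P_V^\perp w\|}:w\in\tilde T\setminus V\Big\},\qquad h_r=\sup_V\omega(S(V))^2.$$
The supremum runs over subspaces $V$ spanned by at most $r$ elements of $\tilde T$. Thus $h_r$ measures how much white noise one more unit can fit after $r$ units have been chosen.

**Notations.** $P_V$ and $P_V^\perp$ are the orthogonal projections onto $V$ and its complement. For matrices, $\|\cdot\|$ is the operator norm and $(\cdot)_+$ is the positive part. We write $\mathcal I$ for mutual information. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

## 3 MAIN RESULTS

### 3.1 LOWER BOUND FOR EVERY ARCHITECTURE

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $T$, every $\Sigma_x$, and every integer $1\le r\le\min\{n,m/2,\dim\operatorname{span}T\}$,*
$$\mathcal P(r)\ge c\left[\exp\Big(\frac{c\,r\,h_{r-1}}{n^2}\Big)+\frac{h_{r-1}}{m}\exp\Big(\frac{c\,h_{r-1}}{n}\Big)\right].$$

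Since $\mathcal B_1(r)\subseteq\mathcal B_K(r)$, the bound also applies to the larger classes.

The second term is caused by label noise, which many outputs average away. The first term has a different cause. If the outputs are randomly rotated, the labels depend on the signal only through $X\Sigma_\beta X^\top$, a matrix with $n^2$ entries. We add weak features that hardly change $U(B)$ but limit what this matrix reveals about the strong features, even when the matrix is known exactly.

### 3.2 SELECTING THE FIRST LAYER

Let $\hat\Sigma_{wx}=\frac1nWX^\top XW^\top$. For admissible $W$ and $\|A\|\le1$, define
$$Q(W,A)=\frac1n\|Y-XW^\top A\|_F^2+\lambda\|A\|_F^2+\operatorname{Tr}\big[(I-K^2AA^\top)_+\hat\Sigma_{wx}\big].$$
The last term replaces the degrees-of-freedom penalty. It charges for hidden activity that the second layer does not pass to the outputs. When it is small, the hidden units can be approximately reconstructed from the outputs, and so they can be checked against the data one at a time.

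**Theorem 2.** *There are absolute constants $C_0,C$ with the following property. Let $K,t\ge1$, let $r\ge1$ be an integer, let $B\in\mathcal B_K(r)$, and set $\lambda=K^2\lambda_0$.*

*(a) Suppose that $n\ge C_0(r+h_{2r}+t)$ and $\lambda_0\ge C_0\sigma^2(m+h_{2r}+t)/n$. With probability at least $1-5e^{-t}$, simultaneously for all admissible $W$ and all $\|A\|\le1$,*
$$L(W^\top A,B)\le CK^4\sum_{i=1}^d\min\Big\{\frac{\lambda_0}{m},\mu_i\Big\}+\frac{CK^2}{m}\big(Q(W,A)-\inf Q\big). \tag{3.1}$$

*(b) Suppose instead that $T$ is a union of $J$ subspaces of dimension at most $q$, that $n\ge C_0(r+q+t)$, and that $\lambda_0\ge C_0\sigma^2(m+q+\log J+t)/n$. Then the same conclusion holds with the right side of (3.1) multiplied by $J^{4/n}$.*

With the smallest $\lambda_0$ allowed in (a), the sum in (3.1) is at most $C_0\big(1+\frac{h_{2r}+t}{m}\big)U(B)$. The criterion needs no knowledge of $\Sigma_x$ beyond an upper bound on $h_{2r}$. For $K=1$ and a union of subspaces, its minimization is a convex problem.

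**Proposition 1.** *Let $K=1$ and $T=T_1\cup\dots\cup T_J$, where each $T_j$ is a subspace. Let $\hat B_j$ be a least squares estimator with all columns in $T_j$, and let $(M_j)$ solve*
$$\max\ \sum_{j=1}^J\operatorname{Tr}\Big[M_j\Big(\tfrac1n\hat B_j^\top X^\top X\hat B_j-\lambda I_m\Big)\Big]\quad\text{subject to}\quad M_j\succeq0,\ \ \sum_jM_j\preceq I_m.$$
*Then $\sum_j\hat B_jM_j=W^\top A$ for a global minimizer $(W,A)$ of $Q$.*

This semidefinite program has the same form as the state discrimination program of Yuen et al. (1975).

### 3.3 BAYES RISK OPTIMALITY

**Corollary 1.** *There are absolute constants $c_1,c,C>0$ such that, for $r$ as in Theorem 1, the following hold.*

*(a) If $n\ge C(r+h_{8r})$, then*
$$c\Big(1+\frac{h_{r-1}}m\Big)\le\mathcal P(r)\le C\Big(1+\frac{h_{8r}}m\Big).$$

*(b) If $r=\lfloor c_1\min\{n,m\}\rfloor$, then*
$$\mathcal P(r)\ge c\Big(1+\frac{h_{r-1}}{\min\{n,m\}}\Big)e^{c\,h_{r-1}/n},$$
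*and $\mathcal P(r)\le C$ whenever $h_{8r}\le c\min\{n,m\}$.*

At the effective rank in (b), a bounded price requires the number of inputs and the number of outputs each to reach the order of the complexity of one unit. Neither can compensate for the other. In Examples 1–3 below, the order of $h_r$ does not depend on $r$, so the difference between the two indices disappears.

## 4 COMPARISON OF ARCHITECTURES

### 4.1 WHEN THE FIRST LAYER IS FULLY CONNECTED

**Example 1.** *If $T=\mathbb R^d$, then $h_r\asymp d$ for all $r$. For $r$ as in Corollary 1(b), $\mathcal P(r)\gtrsim e^{cd/n}$.*

Hence, when $d\gg n$, no modification of $R(W)$ can guarantee risk $O(U_{\rm NN})$ under spectral assumptions alone.

### 4.2 WHEN $\Sigma_x$ AND $\Sigma_\beta$ COMMUTE

Let $T$ be the union of the eigenspaces of $\Sigma_x$. Then (2.1) with $K=1$ says exactly that $\Sigma_x$ and $\Sigma_\beta$ have a common eigenbasis.

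**Example 2.** *If the largest multiplicity of an eigenvalue of $\Sigma_x$ is $q$, then $h_r\asymp q+\log d$ for all $r$. If $q=1$ and $r$ is as in Corollary 1(b), then*
$$\Big(1+\frac{\log d}{m}\Big)d^{c/n}\lesssim\mathcal P(r)\lesssim\Big(1+\frac{\log d}{m}\Big)d^{4/n}.$$

The upper bound also applies whenever a common eigenbasis is given, by taking $T$ to be its $d$ lines. In Examples 1–4 of Suzuki and Suzuki (2024), $\Sigma_\beta$ has full rank, so $m\ge d$, and the effective rank is $o(n)$. Given the common eigenbasis, and provided $\log d\lesssim n$, the program in Proposition 1 therefore attains all four of their stated rates.

### 4.3 WHEN EACH UNIT HAS SMALL FAN-IN

**Example 3.** *Let $T$ be the set of vectors with at most $s$ nonzero entries, $1\le s\le d$. Then $h_r\lesssim s\log(ed/s)$ for every $\Sigma_x$. If $\Sigma_x$ is diagonal, $r$ is as in Theorem 1, and $n\ge C(r+s\log(ed/s))$ for a large absolute constant $C$, then*
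$$\mathcal P(r)\asymp1+\frac{s\log(ed/s)}{m}.$$

Here $r$ units may use $rs$ different coordinates. For $m\ge n$, the Bayes rate can thus be attained with order $n^2/\log d$ relevant input coordinates.

### 4.4 WHEN THE UNITS ARE NEARLY PARALLEL

**Example 4.** *Let $\Sigma_x=I_d$ with $d\ge2$, and let $T$ consist of the lines through $e_1$ and through $e_1+e_j/d$ for $2\le j\le d$. Then $h_0\lesssim1$, whereas $h_r\asymp\log d$ for $r\ge1$.*

By Theorem 1, the width of the unprojected units would underestimate the price in this example. The projections in the definition of $h_r$ are therefore necessary.

## 5 CONCLUSION AND FUTURE WORK

For Gaussian data, the complexity of one hidden unit determines, up to the constant factors described above, both the number of inputs and the number of outputs needed to attain the Bayes rate. Several questions remain. When $r\ll n\ll m$ and $h_r\gg n$, our bounds do not determine the exponent of the price. Our architectures constrain each unit separately, which excludes weight sharing. Finally, the program in Proposition 1 has polynomial size only for polynomially many subspaces, so it does not give an efficient method for Example 3 when $s$ is large.

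## REFERENCES

- A. Ayme and B. Loureiro. Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid. arXiv:2509.21174, 2025.
- F. Bunea, Y. She and M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.*, 2011.
- F. Bunea, Y. She and M. Wegkamp. Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.*, 2012.
- T. Cai, A. Chakraborty and S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
- L. Chen and J. Huang. Sparse reduced-rank regression for simultaneous dimension reduction and variable selection. *JASA*, 2012.
- M. Davies and Y. Eldar. Rank awareness in joint sparse recovery. *IEEE Trans. Inf. Theory*, 2012.
- M. Dereziński, R. Khanna and M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.
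- K. Do Ba, P. Indyk, E. Price and D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.
- S. Du, W. Hu, S. Kakade, J. Lee and Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.
- D.-J. Feng and H. Hu. Dimension theory of iterated function systems. *Comm. Pure Appl. Math.*, 2009.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- Y. Jin and B. Rao. Support recovery of sparse signals in the presence of multiple measurement vectors. *IEEE Trans. Inf. Theory*, 2013.
- K. Lounici, M. Pontil, S. van de Geer and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, 2011.
- G. Obozinski, M. Wainwright and M. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*, 2011.
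- K. Suzuki and T. Suzuki. Optimal criterion for feature learning of two-layer linear neural network in high dimensional interpolation regime. *ICLR*, 2024.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- N. Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Statist.*, 2012.
- D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.
- K. Yang and Y. Wu. Finite-resolution information in Gaussian covariance sketches. arXiv:2612.16060, 2026.
- H. Yuen, R. Kennedy and M. Lax. Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Trans. Inf. Theory*, 1975.

## A PROOF OF THEOREM 1

Replacing $X,B,W,T$ by $X\Sigma_x^{-1/2},\Sigma_x^{1/2}B,W\Sigma_x^{1/2},\tilde T$ preserves $Y,L,U,Q$ and (2.1). In Appendices A and B we therefore assume $\Sigma_x=I_d$.

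*Proof.* We may assume that $\mathcal M(4r)$ is finite. Fix $\varepsilon>\mathcal M(4r)$, and put $h=h_{r-1}$ and $m'=m-r\ge m/2\ge r$.

Let $V$ be spanned by at most $r$ elements of $T$. Call $Z\in\mathbb R^{d\times m'}$ *compatible with $V$* if its columns lie in $T+V$ and some subspace $V'\supseteq V$ satisfies
$$\dim V'\le2r,\qquad\|P_{V'}^\perp Z\|_F^2\le2rm\sigma^2/n.$$
By Lemma 2, for any finite family of such matrices there is an estimator $\hat Z$, based on $(X,XZO+E)$, with
$$\Pr\big(\|\hat Z-ZO\|_F^2\le2m\varepsilon\big)\ge3/4 \tag{A.1}$$
for every $Z$ in the family and every orthogonal matrix $O$. Here $E$ has $m'$ columns.

**Step 1: label noise.** Suppose that $u_1,\dots,u_N\in T+V$ have norms at most $1$ and pairwise distances at least $\delta$, where $N\ge2^{16}$. For $1\le s\le m'$, draw $\iota_1,\dots,\iota_s$ independently and uniformly from $\{1,\dots,N\}$. Set
$$Z=\sqrt a\,[u_{\iota_1},\dots,u_{\iota_s},0],\qquad a=\sigma^2(N^{1/(8n)}-1),\qquad O=I.$$
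Each entry of the first $s$ columns of $Y=XZ+E$ has variance at most $a+\sigma^2$, and the other columns are pure noise. Since $X$ is independent of $\iota$, the Gaussian entropy bound gives
$$\mathcal I(\iota;X,Y)\le\frac{ns}2\log\Big(1+\frac a{\sigma^2}\Big)=\frac s{16}\log N.$$
Decode each column of $\hat Z$ to the nearest $\sqrt a\,u_i$. By Lemma 3, with probability at least $1/2$, at least $s/2$ indices are decoded wrongly. Each wrong index contributes squared error at least $a\delta^2/4$. If all possible $Z$ are compatible with $V$, this event intersects the event in (A.1), and hence
$$\varepsilon\ge\frac{\delta^2s\sigma^2}{16m}\big(N^{1/(8n)}-1\big). \tag{A.2}$$

We use (A.2) twice. First let $V$ be spanned by $r$ linearly independent elements of $T$. By a volume comparison, its unit ball contains $N\ge2^{16r}$ points with separation $\delta=2^{-16}$. Taking $s=m'$ and $V'=V$ gives
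$$\varepsilon\gtrsim r\sigma^2/n. \tag{A.3}$$

Next take $V$ and $u_1,\dots,u_N$ from Lemma 1, so that $\delta=1/4$ and $\log N\ge c_0h$. Choose $s=r$ and $V'=V+\operatorname{range}Z$. If $c_0h\ge16\log2$, then (A.2) and $e^x-1\ge xe^{x/2}$ give
$$\varepsilon\gtrsim\frac{r\sigma^2}{n}\cdot\frac hm\,e^{c_0h/(16n)}. \tag{A.4}$$
For smaller $h$, (A.4) follows from (A.3).

**Step 2: a prior with weak features.** It remains to prove
$$\varepsilon\gtrsim\frac{r\sigma^2}{n}\,e^{c_0rh/(32n^2)}. \tag{A.5}$$
If $c_0rh<300n^2$, this follows from (A.3). Otherwise $h\gtrsim n$, so for $m\le2n$ it follows from (A.4) and $r\le n$. Assume therefore that $c_0rh\ge300n^2$ and $m>2n$. Then $m'>n$ and $\log N\ge300r$.

Keep the points from Lemma 1, and define
$$\rho=\exp\Big(-\frac{r\log N}{32n^2}\Big)\le\frac1{4096},\qquad a=\frac{m\sigma^2}{n\rho},\qquad\ell=\lfloor m'/r\rfloor.$$
Let $Z_0,Z_1,\dots$ be independent $d\times r$ matrices whose columns are drawn independently and uniformly from $\{u_1,\dots,u_N\}$. Let $O$ be an independent Haar orthogonal matrix, and set
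$$Z=\sqrt a\,[Z_0,\rho^{1/2}Z_1,\dots,\rho^{(\ell-1)/2}Z_{\ell-1},0],\qquad Y=XZO+E.$$
The blocks after the first have total squared norm at most $2ar\rho=2rm\sigma^2/n$. Thus $Z$ is compatible with $V$, using $V'=V+\operatorname{range}Z_0$.

**Step 3: information about $Z_0$.** Put
$$G=a\sum_{l\ge0}\rho^lXZ_lZ_l^\top X^\top,\qquad G'=XZZ^\top X^\top\preceq G.$$
Since $m'\ge n$, we can write $XZ=[G'^{1/2},0]O'$ with $O'$ orthogonal. By Haar invariance, without changing the joint law of $(Z_0,X,Y)$, we may take $Y=Y_1+Y_2$, where
$$Y_1=[G^{1/2},0]O+E_1,\qquad Y_2=\Xi+E_2,\qquad\Xi=[G'^{1/2}-G^{1/2},0]O.$$
Here $E_1,E_2$ have i.i.d. $\mathcal N(0,\sigma^2/2)$ entries and are independent of each other and of everything else.

Data processing and Lemma 4, applied for each fixed $X$, give
$$\mathcal I(Z_0;Y_1\mid X)\le\mathcal I(Z_0;G\mid X)\le n^2\log(1/\rho)=\frac r{32}\log N.$$
The matrix square root is monotone, so $\operatorname{Tr}(G^{1/2}G'^{1/2})\ge\operatorname{Tr}G'$. It follows that $\|\Xi\|_F^2\le\operatorname{Tr}(G-G')$. Hence
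$$\mathcal I(Z_0;Y_2\mid X,Y_1)\le\mathcal I(\Xi;\Xi+E_2)\le\frac{\mathbb E\|\Xi\|_F^2}{\sigma^2}\le\frac{2anr\rho^\ell}{\sigma^2}=2mr\rho^{\ell-1}\le6r^2.$$
The last inequality uses $m\le(\ell+2)r$ and $(\ell+2)\rho^{\ell-1}\le3$. Since $\log N\ge300r$, the chain rule yields
$$\mathcal I(Z_0;X,Y)\le\frac r{16}\log N. \tag{A.6}$$

**Step 4: from information to risk.** Let $\hat V$ be spanned by $r$ leading left singular vectors of $\hat Z$. Form the list of indices $i$ with $\|P_{\hat V}^\perp u_i\|\le1/16$. The projections of the listed points onto $\hat V$ are $1/8$-separated and lie in its unit ball. The list therefore has at most $17^r\le\sqrt N$ elements. By (A.6) and Lemma 3, with probability at least $1/2$,
$$\|P_{\hat V}^\perp Z_0\|_F^2\ge r/512.$$

The matrix $ZO$ is within Frobenius distance $\sqrt{2ar\rho}$ of a matrix of rank at most $r$. On the event in (A.1), the Eckart–Young theorem thus gives $\|P_{\hat V}^\perp\hat Z\|_F\le\sqrt{2m\varepsilon}+\sqrt{2ar\rho}$. The two events intersect, and on their intersection
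$$\sqrt{ar/512}\le\|P_{\hat V}^\perp ZO\|_F\le2\sqrt{2m\varepsilon}+\sqrt{2ar\rho}.$$
Because $\rho\le1/4096$, the last term is at most half of the left side. Hence $\varepsilon\gtrsim ar/m=r\sigma^2/(n\rho)$, which proves (A.5).

Averaging (A.4) and (A.5) and letting $\varepsilon\downarrow\mathcal M(4r)$ proves the theorem. $\square$

We now prove the four lemmas used above. The first converts Gaussian width, which may arise at any scale, into a packing at a constant scale.

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. For every $r\ge1$, there are a subspace $V$ spanned by at most $r$ elements of $T$ and points $u_1,\dots,u_N\in T+V$ with norms at most $1$, pairwise distances at least $1/4$, and $\log N\ge c_0h_{r-1}$.*

*Proof.* Choose $V_0$, spanned by at most $r-1$ elements of $T$, such that $S=S(V_0)$ has $\omega(S)^2\ge h_{r-1}/2$. Note that $S\subseteq T+V_0$. Let $N$ be the largest size of a set of either of the following kinds:

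1. a $1/2$-separated subset of $S$;
2. a $\gamma/2$-separated subset of $\{u\in S:\|u-v\|\le\gamma\}$, for some $v\in S$ and $0<\gamma\le1/2$.

A volume comparison shows that $N$ is finite. Maximal separated sets are nets, so by induction $S$ is covered by $N^j$ balls of radius $2^{-j}$ with centers in $S$. Lemma 7(iii) gives $\omega(S)\lesssim\sqrt{\log N}$.

If a set of the first kind has size $N$, use it with $V=V_0$. Otherwise let $v_1,\dots,v_N$ be a set of the second kind, and put
$$V=V_0+\mathbb Rv,\qquad u_i=\gamma^{-1}\big(v_i-\langle v_i,v\rangle v\big).$$
Then $V$ is spanned by at most $r$ elements of $T$, $u_i\in T+V$, and $\|u_i\|\le1$. Since the $v_i$ are unit vectors,
$$|\langle v_i-v_j,v\rangle|=\Big|\Big\langle v_i-v_j,\,v-\frac{v_i+v_j}2\Big\rangle\Big|\le\gamma\|v_i-v_j\|.$$
Therefore $\|u_i-u_j\|\ge\frac12\sqrt{1-\gamma^2}\ge\frac14$ for $i\ne j$. $\square$

**Lemma 2.** *If $\varepsilon>\mathcal M(4r)$, every finite family of matrices compatible with $V$ admits an estimator satisfying (A.1).*

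*Proof.* Let $\Theta\in\mathbb R^{d\times r}$ have columns in $T$ that span $V$. Write $Z=Z_T-\Theta\Gamma$, where the columns of $Z_T$ lie in $T$. For $z>0$, define
$$B_z=[z\Theta,Z_T]\exp\left(\frac1z\begin{pmatrix}0&-\Gamma\\ \Gamma^\top&0\end{pmatrix}\right)\begin{pmatrix}I_r&0\\0&O\end{pmatrix}.$$
The last two factors are orthogonal. Hence $B_zB_z^\top=z^2\Theta\Theta^\top+Z_TZ_T^\top$, and (2.1) holds with $K=1$. Moreover $\|P_{V'}^\perp B_z\|_F=\|P_{V'}^\perp Z\|_F$, so
$$U(B_z)\le\frac{\sigma^2}n\dim V'+\frac1m\|P_{V'}^\perp B_z\|_F^2\le\frac{4r\sigma^2}n.$$
Thus $B_z\in\mathcal B_1(4r)$.

Expanding the exponential gives $B_z=[z\Theta,ZO]+\mathcal E_z$, where $\|\mathcal E_z\|_F\to0$ as $z\to\infty$, uniformly over the finite family and over $O$. The Kullback–Leibler divergence between the data laws under $B_z$ and under $[z\Theta,ZO]$ is $n\|\mathcal E_z\|_F^2/(2\sigma^2)$, which tends to zero.

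Given $(X,XZO+E)$, prepend the $r$ columns $zX\Theta$ with freshly simulated noise. Apply an estimator whose loss is at most $\varepsilon$ with probability at least $9/10$ throughout $\mathcal B_1(4r)$, and keep its last $m'$ columns. For sufficiently large $z$, Pinsker's inequality and the triangle inequality give (A.1). $\square$

**Lemma 3.** *Let $\iota_1,\dots,\iota_s$ be independent and uniform on $\{1,\dots,N\}$, where $N\ge2^{16}$, and suppose that $\mathcal I(\iota;\mathcal D)\le\frac s{16}\log N$. Let $\mathcal L_1,\dots,\mathcal L_s$ be lists of size at most $\sqrt N$ computed from $\mathcal D$ and independent randomness. With probability at least $1/2$, we have $\iota_j\notin\mathcal L_j$ for at least $s/2$ indices $j$.*

*Proof.* Under the product of the marginal laws of $\iota_j$ and $\mathcal L_j$, the event $\iota_j\in\mathcal L_j$ has probability at most $N^{-1/2}$. Data processing gives Fano's inequality
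$$\tfrac12\Pr(\iota_j\in\mathcal L_j)\log N\le\mathcal I(\iota_j;\mathcal D)+\log2.$$
Independence gives $\sum_j\mathcal I(\iota_j;\mathcal D)\le\mathcal I(\iota;\mathcal D)$. The expected fraction of successful lists is thus at most $1/4$, and Markov's inequality finishes the proof. $\square$

**Lemma 4.** *Let $\zeta_0,\zeta_1,\dots$ be i.i.d. with finite range, let $f$ take values in $\mathbb R^k$, and let $0<\rho<1$. Then $G=\sum_{l\ge0}\rho^lf(\zeta_l)$ satisfies $\mathcal I(\zeta_0;G)\le k\log(1/\rho)$.*

*Proof.* Let $g\sim\mathcal N(0,I_k)$ be independent of the $\zeta_l$, and put $\phi(s)=\mathcal I(G;G+sg)$. The variable $(G-f(\zeta_0))/\rho$ has the law of $G$ and is independent of $\zeta_0$. The chain rule therefore gives
$$\phi(s)=\mathcal I(\zeta_0;G+sg)+\phi(s/\rho).$$
Summing over $s=\rho,\dots,\rho^j$, we obtain
$$\sum_{i=1}^j\mathcal I(\zeta_0;G+\rho^ig)\le\phi(\rho^j)\le\frac k2\log\big(1+\rho^{-2j}\mathbb E\|G\|^2\big).$$
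Mutual information is lower semicontinuous under weak convergence, so $\liminf_i\mathcal I(\zeta_0;G+\rho^ig)\ge\mathcal I(\zeta_0;G)$. Divide by $j$ and let $j\to\infty$. $\square$

## B PROOF OF THEOREM 2

*Proof.* Write $\|M\|_n=\|XM\|_F/\sqrt n$ and $\Phi=\sum_i\min\{\lambda_0,m\mu_i\}$. Take $W_0$ from (2.1). The $i$th eigenvalue of $W_0^\top W_0$ is at most $K^2m\mu_i$. By Lemma 5, there is a deterministic subspace $V$, spanned by $p=\dim V$ rows of $W_0$, such that $W_\perp=P_V^\perp W_0^\top$ satisfies
$$\lambda p+\|W_\perp\|_F^2\le2K^2\Phi. \tag{B.1}$$
Since $\lambda_0\ge m\sigma^2/n$, we have $p\le2\Phi/\lambda_0\le2nU(B)/\sigma^2\le2r$. Also $p\le\operatorname{rank}W_0=\operatorname{rank}B\le m$.

We claim that, with probability at least $1-5e^{-t}$, we have $\|W_\perp\|_n\le2\|W_\perp\|_F$ and
$$\|v\|_n^2\ge\kappa\|v\|^2,\qquad\frac1n\|E^\top Xv\|\le\frac{\sqrt{\lambda_0}}8\|v\|_n\qquad\text{for all }v\in T+V, \tag{B.2}$$
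where $\kappa=1/4$ in case (a) and $1\ge\kappa\gtrsim J^{-4/n}$ in case (b). Given this claim, Lemma 6 and (B.1) yield
$$mL(W^\top A,B)\lesssim\kappa^{-1}\big(K^4\Phi+K^2(Q(W,A)-\inf Q)\big),$$
which is the theorem.

To prove the claim, put $u=\sqrt{2t}\le\sqrt n$. By Lemma 7(i), $\|XW_\perp\|_F\le(\sqrt n+u)\|W_\perp\|_F$ with probability at least $1-e^{-t}$. This is the first assertion.

*Case (a).* Let $S$ be the set of unit vectors in $T+V$. Splitting each vector along $V$ and $V^\perp$ gives $\omega(S)\le\sqrt p+\sqrt{h_{2r}}$. For large $C_0$, we thus have $\omega(S)+u\le\sqrt n/4$. By Lemma 7(i)–(ii), each of the following four inequalities holds with probability at least $1-e^{-t}$, the last conditionally on $E$:
$$\inf_{v\in S}\|Xv\|\ge\frac{\sqrt n}2,\qquad\|E\|\le\sigma(\sqrt n+\sqrt m+u),\qquad\|E\|_F\le\sigma(\sqrt{nm}+u),$$
$$\sup_{v\in S}\|E^\top Xv\|\le\|E\|_F+\|E\|(\omega(S)+u).$$
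On their intersection, the last supremum is at most $\sigma\sqrt n\,(2\sqrt m+3\omega(S)+3u)$. Since $p\le m$, this is $\lesssim\sigma\sqrt{n(m+h_{2r}+t)}$. Hence (B.2) holds for large $C_0$.

*Case (b).* The set $T+V$ is a union of $J$ fixed subspaces of dimension at most $q+p\le n/2$. Apply Lemma 7(iv) to each with $\gamma=(2e)^{-1}(Je^t)^{-2/n}$. With probability at least $1-e^{-t}$, the first inequality in (B.2) holds with $\kappa=\gamma^2\gtrsim J^{-4/n}$.

Conditionally on $X$, the supremum of $\|E^\top Xv\|/\|Xv\|$ over one subspace is the norm of a Gaussian matrix with $m$ rows and at most $q+p$ columns. With probability at least $1-e^{-t}$, all $J$ suprema are at most
$$\sigma\big(\sqrt m+\sqrt{q+p}+\sqrt{2(t+\log J)}\big).$$
Since $p\le m$, this gives the second inequality in (B.2). $\square$

It remains to prove the two deterministic lemmas.

**Lemma 5.** *Let $W_0^\top W_0$ have eigenvalues $s_i$, and let $\lambda>0$. Some subspace $V$ spanned by rows of $W_0$ satisfies*
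$$\lambda\dim V+\|P_V^\perp W_0^\top\|_F^2\le2\sum_i\min\{\lambda,s_i\}.$$

*Proof.* Let $\Lambda=W_0W_0^\top/\lambda$. Draw a set $\alpha$ of row indices with probability $\det\Lambda_\alpha/\det(I+\Lambda)$, where $\Lambda_\alpha$ is the principal submatrix. Let $V$ be the span of the selected rows. For a row $w_j$ with $j\notin\alpha$,
$$\lambda\det\Lambda_{\alpha\cup\{j\}}=\|P_V^\perp w_j\|^2\det\Lambda_\alpha.$$
Summing over $\alpha$ and $j$ gives $\mathbb E\|P_V^\perp W_0^\top\|_F^2=\lambda\,\mathbb E|\alpha|$. Differentiating $\det(I+z\Lambda)=\sum_\alpha z^{|\alpha|}\det\Lambda_\alpha$ at $z=1$ gives $\mathbb E|\alpha|=\sum_is_i/(s_i+\lambda)$. The bound therefore holds in expectation, and so for some $\alpha$. $\square$

**Lemma 6.** *Suppose that (2.1) and (B.2) hold. For every admissible $W$ and every $\|A\|\le1$, with $\eta=Q(W,A)-\inf Q$,*
$$\|W^\top A-B\|_F^2\le\frac{50K^2}{\kappa}\big(30\|W_\perp\|_n^2+16\lambda p+4\eta\big)+2\|W_\perp\|_F^2.$$

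*Proof.* Let $A_*=(W_0^\top)^\dagger B$, and let $P$ be the projection onto $\operatorname{range}W_0$. Condition (2.1) gives $B=W_0^\top A_*$ and $K^{-2}P\preceq A_*A_*^\top\preceq P$. In particular $P_V^\perp B=W_\perp A_*$, so
$$\|P_V^\perp B\|_F\le\|W_\perp\|_F,\qquad\|P_V^\perp B\|_n\le b:=\|W_\perp\|_n.$$

**Reduction to single units.** Put
$$\Delta=W^\top A-P_VB,\qquad\Psi=(I-K^2AA^\top)_+,\qquad D^2=\|\Delta\|_n^2+\operatorname{Tr}(\Psi\hat\Sigma_{wx}).$$
Take a singular value decomposition $A=\sum_is_ie_if_i^\top$ with $s_i>0$, and set $\Gamma=\sum_i\min\{K^2s_i,s_i^{-1}\}f_ie_i^\top$. Then $\|\Gamma\|\le K$ and $I-A\Gamma=\Psi$. Define
$$H=W^\top-P_VB\,\Gamma=W^\top\Psi+\Delta\Gamma,\qquad F=\Delta-HA=P_VB\,(\Gamma A-I).$$
Every column of $H$ lies in $T+V$, and every column of $F$ lies in $V$. Since $\Psi^2\preceq\Psi$, we have $\|H\|_n\le2KD$, and hence $\|F\|_n\le3KD$. Applying (B.2) to each column gives
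$$\|\Delta\|_F\le\|H\|_F+\|F\|_F\le5KD/\sqrt\kappa. \tag{B.3}$$

**The noise term.** Write $HA=\sum_jH_ja_j^\top$, where $H_j$ are the columns of $H$ and $a_j^\top$ are the rows of $A$. By (B.2) and Cauchy–Schwarz,
$$\tfrac1n|\langle E,XHA\rangle|\le\tfrac{\sqrt{\lambda_0}}8\|H\|_n\|A\|_F.$$
We can also write $F=F'O$, where $F'$ has at most $p$ columns, all in $V$, and $O$ has orthonormal rows. The same argument gives $\frac1n|\langle E,XF\rangle|\le\frac{\sqrt{\lambda_0}}8\|F\|_n\sqrt p$. Since $\lambda=K^2\lambda_0$,
$$\tfrac2n|\langle E,X\Delta\rangle|\le\tfrac{\sqrt\lambda}4D\,(2\|A\|_F+3\sqrt p)\le\tfrac14D^2+\lambda(\|A\|_F^2+p).$$
The quantity $Q_0=\frac1n\|E\|_F^2+\frac2n\langle E,XP_V^\perp B\rangle$ does not depend on $(W,A)$, and
$$Q(W,A)-Q_0=\|\Delta-P_V^\perp B\|_n^2+\operatorname{Tr}(\Psi\hat\Sigma_{wx})+\lambda\|A\|_F^2-\tfrac2n\langle E,X\Delta\rangle.$$
Consequently,
$$\tfrac14D^2-b^2-\lambda p\ \le\ Q(W,A)-Q_0\ \le\ \tfrac94D^2+2b^2+2\lambda\|A\|_F^2+\lambda p. \tag{B.4}$$

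**A comparison network.** Let $\Pi$ be the projection onto $W_0V$, and put $A_0=\Pi A_*$. Then $K^{-2}\Pi\preceq A_0A_0^\top\preceq\Pi$. Thus $\|A_0\|\le1$ and $\|A_0\|_F^2\le p$, and the pair $(W_0,A_0)$ has $\Psi=I-\Pi$. Since $P_VW_0^\top(I-\Pi)=0$, this pair satisfies
$$W_0^\top\Psi=W_\perp(I-\Pi),\qquad\Delta=W_\perp\Pi A_*.$$
Its value of $D^2$ is therefore at most $2b^2$. The upper bound in (B.4) gives $\inf Q-Q_0\le\frac{13}2b^2+3\lambda p$.

For an arbitrary pair $(W,A)$, the lower bound in (B.4) now gives $D^2\le30b^2+16\lambda p+4\eta$. Combining this with (B.3) and $W^\top A-B=\Delta-P_V^\perp B$ proves the lemma. $\square$

## C PROOFS OF PROPOSITION 1 AND COROLLARY 1

*Proof of Proposition 1.* For $K=1$ and $\|A\|\le1$, we have $(I-AA^\top)_+=I-AA^\top$. Writing $w_i^\top$ and $a_i^\top$ for the rows of $W$ and $A$,
$$Q(W,A)=\frac{\|Y\|_F^2}n+\sum_i\Big(\frac{\|Xw_i\|^2-2\langle Ya_i,Xw_i\rangle}n+\lambda\|a_i\|^2\Big).$$
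Assign unit $i$ to a subspace $T_j$ containing $w_i$. Its term is minimized over $T_j$ by $w_i=\hat B_ja_i$, with value $-a_i^\top(\frac1n\hat B_j^\top X^\top X\hat B_j-\lambda I)a_i$.

Let $M_j$ be the sum of $a_ia_i^\top$ over the units assigned to $T_j$. The constraint $\|A\|\le1$ becomes $\sum_jM_j\preceq I$. Every feasible $(M_j)$ arises in this way, by factorizing each $M_j$. Finally, $W^\top A=\sum_iw_ia_i^\top=\sum_j\hat B_jM_j$. $\square$

*Proof of Corollary 1.* The lower bound in (a) is immediate from Theorem 1. For the upper bound, apply Theorem 2(a) with $4r$ in place of $r$, with $K=1$ and $t=4$, and with the smallest allowed $\lambda_0$. Note that $5e^{-4}<1/10$. As the estimator, use the first pair $(W,A)$ in a fixed countable dense set of feasible pairs that satisfies $Q\le\inf Q+m\sigma^2/n$. The upper bound in (b) follows from (a) when $c_1$ and $c$ are small.

For the lower bound in (b), write $h=h_{r-1}$. If $m\ge n$, then $r\asymp n$, and the first term in Theorem 1 is at least $e^{2c'h/n}\gtrsim(1+h/n)e^{c'h/n}$ for an absolute $c'>0$. If $m<n$, Theorem 1 gives $\mathcal P(r)\gtrsim1+(h/m)e^{ch/n}$. This is $\gtrsim(1+h/m)e^{ch/n}$, because the exponential is bounded when $h\le n$, and $h/m>1$ when $h>n$. $\square$

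## D EXAMPLES

*Proof of Examples 1–4.* Suppose that $T$ is a union of $J$ subspaces of dimension at most $q$. Then so is $P_V^\perp\tilde T$, for every $V$ and $\Sigma_x$. Lemma 7(i) and a union bound give
$$h_r\lesssim q+\log J. \tag{D.1}$$

In Example 1, $S(\{0\})$ is the unit sphere, so $h_r=(\mathbb E\|g\|)^2\asymp d$. Apply Corollary 1(b).

In Example 2, $\tilde T=T$. The set $S(\{0\})$ contains the unit sphere of a $q$-dimensional subspace, as well as an orthonormal basis and its negatives. Thus $h_0\gtrsim q+\log d$, which matches (D.1). The bounds on $\mathcal P(r)$ follow from Corollary 1(b) and from Theorem 2(b) with $q=1$ and $J=d$, used as in Appendix C.

In Example 3, (D.1) applies with $q=s$ and $J=\binom ds$. For diagonal $\Sigma_x$, we again have $\tilde T=T$. Take $s$ disjoint groups of $\lfloor d/s\rfloor$ coordinates, and select the largest $|g_i|$ in each group. This gives $h_0\gtrsim s\log(ed/s)$. Apply Corollary 1(a).

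In Example 4, $\omega(S(\{0\}))\le\mathbb E|g_1|+\mathbb E\|g\|/d\le2$, whereas $S(\mathbb Re_1)=\{\pm e_2,\dots,\pm e_d\}$. The upper bound on $h_r$ is (D.1). $\square$

## E AUXILIARY LEMMAS

We use the following published facts. For (i)–(iii), see Gordon (1988) and Vershynin (2018). Part (iv) follows from the bound of Chen and Dongarra stated in Halko et al. (2011, Appendix A).

**Lemma 7.** *Let $G\in\mathbb R^{n\times k}$ have i.i.d. standard normal entries, and let $S$ be a nonempty subset of the unit sphere of $\mathbb R^k$.*

*(i) (Concentration.) If $f$ is $\ell$-Lipschitz in the Frobenius norm, then $\Pr(f(G)>\mathbb Ef(G)+\ell u)\le e^{-u^2/2}$ for $u\ge0$.*

*(ii) (Gordon and Chevet.) For every fixed matrix $M$ with $n$ columns,*
$$\mathbb E\inf_{v\in S}\|Gv\|\ge\sqrt{n-1}-\omega(S),\qquad\mathbb E\sup_{v\in S}\|MGv\|\le\|M\|_F+\|M\|\,\omega(S).$$
*In particular, $\mathbb E\|G\|\le\sqrt n+\sqrt k$.*

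*(iii) (Dudley.) If $S$ is covered by $N_j$ balls of radius $2^{-j}$ with centers in $S$ for each $j\ge1$, then $\omega(S)\lesssim\sum_{j\ge1}2^{-j}\sqrt{\log N_j}$.*

*(iv) If $n\ge4$, $k\le n/2$ and $0<\gamma\le1/(2e)$, then $\Pr\big(\inf_{\|v\|=1}\|Gv\|\le\gamma\sqrt n\big)\le(2e\gamma)^{n/2}$.*
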